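\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2.5cm,right=2.5cm,top=3.5cm,bottom=3cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\e{\varepsilon}
\def\nn{|\!|\!|}
\def\cS{\mathcal S}
\def\cQ{\mathcal Q}
\def\cE{\mathcal E}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Forward-backward approximation in the plane]{The sharp rate of forward-backward approximation of planar evolution equations away from equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how fast forward-backward iterations with constant step size approach the solution of a fixed evolution equation $-\dot u\in(A+B)u$, where $A$ is maximal monotone, $B$ is cocoercive and $u(0)\in D(A)$. The general error estimate for $m$ steps is $O(1/\sqrt m)$. First, we show that in the Euclidean plane, up to any time at which the solution is not at equilibrium, the error is $O(\sqrt{\log m}/m)$, with a constant that depends on the problem. Second, we show that this rate is optimal. Given any rate of smaller order, we construct a planar operator without zeros whose error exceeds that rate along a subsequence, at every positive time. In particular, the method need not be of order one. Two further examples show that the upper bound fails in dimension three, and for planar solutions that reach an equilibrium.
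\end{abstract}

\maketitle

\section{Introduction}

The semigroup generated by a maximal monotone operator can be built by regularizing the operator, following Yosida, or by iterating its resolvent, following Hille (see \cite{Bre}). The second construction is also a numerical method. Crandall and Liggett \cite{CraLig} showed that $m$ steps of it give an error of order $1/\sqrt m$, and Kobayashi \cite{Kob} obtained this from an inequality valid for arbitrary step sizes. Contreras and Peypouquet \cite{ConPey} extended that inequality to the {\it forward-backward} operator $T_h=(I+hA)^{-1}(I-hB)$, where $B$ is cocoercive. If $u$ solves $-\dot u\in(A+B)u$ with $u(0)=u_0\in D(A)$, and $u_m(t)=T_{t/m}^mu_0$, their argument yields
\begin{equation}\label{E:CP}
|u_m(t)-u(t)|\le\frac{t\,\nn(A+B)u_0\nn}{\sqrt m}
\end{equation}
as soon as $t/m$ is small enough. Here $\nn\cdot\nn$ is the least norm of an element of a set.

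If the operator is allowed to depend on $m$, the order in \eqref{E:CP} is attained by the planar rotation $Az=i\sqrt m\,z$, with $B=0$, $u_0=1/\sqrt m$ and $t=1$. In infinite dimension, a direct sum of rotations shows that the exponent $1/2$ is also optimal for fixed problems. Better rates are known under structural assumptions. Backward iterations are of order one for subdifferentials, by the work of Rulla \cite{Rul} and Savar\'e \cite{Sav}, and for angle-bounded operators, by that of Nochetto, Savar\'e and Verdi \cite{NSV}. With an additional Lipschitz-continuous term, Bastien and Schatzman \cite{BasSch} obtain order $1/2$ in general and order one when $A$ is a normal cone (see also \cite{Lip,Bas}). The order $1/2$ is also the guarantee quoted in finite-dimensional applications such as \cite{AcaBro}. Every maximal monotone operator on the line is a subdifferential, so the plane is the first space in which the rate for a fixed problem is in question. We know of no earlier result that improves the exponent for general planar operators, or that rules out order one for planar solutions that keep moving.

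In this paper, we determine the rate for such solutions. If the space is the Euclidean plane and $0\notin(A+B)u(S)$, then
$$\sup_{0\le t\le S}|u_m(t)-u(t)|=O\left(\frac{\sqrt{\log m}}{m}\right),$$
with no regularity or structure assumed of the maximal monotone operator $A$ (Theorem \ref{T:upper}). The constant depends on the problem, as the rotations above show it must. Our main construction shows that $\sqrt{\log m}$ cannot be replaced by any function of smaller order, even if $B=0$, $A$ has no zeros, and the error is measured at a single time (Theorem \ref{T:lower}).

The logarithm has a geometric origin. The error is governed by the quadratic variation of the direction of motion. For a planar trajectory, monotonicity allows each dyadic time scale to contribute a bounded amount to this variation. Conversely, there is a self-affine profile for which a fixed proportion of the scales contribute equally. Around a curve with this profile, we build an operator that turns the numerical dissipation into a shift in time.

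Section \ref{S:prelim} contains the notation, two comparison lemmas and the statement of the geometric estimate. The upper bound is proved in Section \ref{S:upper}. Section \ref{S:lower} gives the lower bound, and then checks that the hypotheses of the upper bound are needed. The geometric estimate is proved in Section \ref{S:proof}.

\section{Forward-backward iterations and regularized trajectories}\label{S:prelim}

Let $X$ be a Euclidean space. We identify $\R^2$ with $\C$. Throughout, $A:X\to2^X$ is maximal monotone, and $B:X\to X$ is {\it cocoercive}: for some $L\ge0$,
$$|Bx-By|^2\le L\langle Bx-By,x-y\rangle\qquad\hbox{for all }x,y\in X.$$
Then $M=A+B$ is maximal monotone, and $T_h$ is nonexpansive when $hL\le2$.

We use the following standard facts (see \cite[Chapters II and III]{Bre}). Given $u_0\in D(A)$, the inclusion $-\dot u\in Mu$ has a unique Lipschitz-continuous solution with $u(0)=u_0$, and the distance between two solutions is nonincreasing. The right derivative $v(t)$ of $u$ exists for every $t\ge0$, and $-v(t)$ is the element of least norm in $Mu(t)$. The function $v$ is right-continuous, and $|v|$ is nonincreasing. We write $\rho_0=|v(0)|=\nn Mu_0\nn$. By monotonicity,
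\begin{equation}\label{E:uu}
\langle v(t)-v(t'),u(t)-u(t')\rangle\le0\qquad\hbox{for all }t,t'\ge0.
\end{equation}

For $\mu>0$, let $R_\mu=(I+\mu M)^{-1}$. The {\it Yosida regularization} $M_\mu=(I-R_\mu)/\mu$ is monotone and Lipschitz-continuous, and $|M_\mu x|\le\nn Mx\nn$ on $D(A)$. We denote by $(\cS^\mu_t)$ the nonexpansive semigroup defined by $\dot y=-M_\mu y$, and call its orbits {\it regularized trajectories}. Along each of them, $|\dot y|$ is nonincreasing and $-\dot y\in M(y+\mu\dot y)$. Hence
\begin{equation}\label{E:yu}
\langle\dot y(t)-v(t'),\,y(t)+\mu\dot y(t)-u(t')\rangle\le0.
\end{equation}
By nonexpansiveness, if $0=t_0\le\dots\le t_N$, then
\begin{equation}\label{E:restart}
|\cS^\mu_{t_N}u_0-u(t_N)|\le\sum_{k=1}^N|\cS^\mu_{t_k-t_{k-1}}u(t_{k-1})-u(t_k)|.
\end{equation}

The next lemma lets us replace the iterations by regularized trajectories. The choice $\mu=h/2$ is the one suggested by the classical modified equation for the implicit Euler method.

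\begin{lem}\label{L:HY}
If $hL\le2$, then $|T_h^ku_0-\cS^{h/2}_{kh}u_0|\le(1+khL)\,h\rho_0$ for all $k\ge0$.
\end{lem}

\begin{proof}
Set $z_k=T_h^ku_0$ and $x_k=R_h^ku_0$. Since $u_0=(I+hA)^{-1}(u_0+ha)$ for all $a\in Au_0$, we have $|z_1-z_0|\le h\rho_0$, and so $|z_k-z_{k-1}|\le h\rho_0$ for all $k$. The identity $z_k=R_h\big(z_{k-1}+h(Bz_k-Bz_{k-1})\big)$ then gives $|z_k-x_k|\le kh^2L\rho_0$.

Let $x$ be the piecewise affine function with $x(kh)=x_k$. Put $\mu=h/2$, $y(t)=\cS^\mu_tu_0$ and $d=x-y$. On $((k-1)h,kh)$, we have $-\dot x\in M(x+\tau\dot x)$, where $\tau=kh-t$. Thus $\langle\dot d,d+\tau\dot x-\mu\dot y\rangle\le0$, which reads
$$\frac{d}{dt}|d|^2+(\tau+\mu)|\dot d|^2\le(\tau-\mu)\big(|\dot y|^2-|\dot x|^2\big).$$
On this interval, $\dot x$ is constant, $\tau-\mu$ has mean zero and $|\tau-\mu|\le h/2$. The integral of the right-hand side is therefore at most $\frac{h^2}2\big(|\dot y((k-1)h)|^2-|\dot y(kh)|^2\big)$. Summing over the steps, we get $|d(kh)|\le h\rho_0$.
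\end{proof}

\begin{lem}\label{L:smooth}
If $v$ is absolutely continuous on $[a,b]$, then $|\cS^\mu_{b-a}u(a)-u(b)|\le2\mu\big(\rho_0+\int_a^b|\dot v|\big)$.
\end{lem}

\begin{proof}
Let $e(t)=\cS^\mu_{t-a}u(a)-u(t)$. By \eqref{E:yu}, $\langle\dot e,e\rangle\le-\mu\langle\dot e,v\rangle$. Integration by parts gives $\frac12|e(t)|^2\le\mu\big(\rho_0+\int_a^b|\dot v|\big)\max_{[a,b]}|e|$ for all $t\in[a,b]$.
\end{proof}

In general, $v$ need not have bounded variation. In the plane there is a substitute. The {\it quadratic variation} of a real function $w$ on an interval is
$$\cQ(w)=\sup\sum_k|w(b_k)-w(a_k)|^2,$$
where the supremum runs over the finite families of nonoverlapping subintervals $[a_k,b_k]$. For $X=\C$ and $\ell>0$, define
$$c_\ell(t)=\frac{u(t+\ell)-u(t)}{\ell},\qquad\theta_\ell(t)=\arg c_\ell(t),\qquad\omega_\ell(t)=\diam v([t,t+\ell]).$$
The argument will only be used in the right half-plane, where we take the principal branch. Note that $|c_\ell|$ is nonincreasing. The following estimate is proved in Section \ref{S:proof}.

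\begin{thm}\label{T:geometric}
Let $X=\C$, and assume that
\begin{equation}\label{E:halfplane}
\re v\ge\rho_*>0\quad\hbox{on }[0,S'],\hbox{ for some }S'>S.
\end{equation}
Then there is $C>0$ such that, for all sufficiently small $\ell$,
$$\int_0^S\omega_\ell(t)^2\,dt\le C\ell\qquad\hbox{and}\qquad\cQ\big(\theta_\ell|_{[0,S]}\big)\le C\log(1/\ell).$$
\end{thm}

\section{Approximation in the plane}\label{S:upper}

For a fixed horizon $S>0$, write
$$\cE(h)=\max_{0\le kh\le S}|T_h^ku_0-u(kh)|.$$

\begin{thm}\label{T:upper}
Let $X=\R^2$ and $u_0\in D(A)$, and assume $0\notin(A+B)u(S)$. There is a constant $C$, depending on $A$, $B$, $u_0$ and $S$, such that
$$\cE(h)\le Ch\sqrt{\log(1/h)}$$
for all sufficiently small $h$. In particular, $\sup_{t\in[0,S]}|u_m(t)-u(t)|=O(\sqrt{\log m}/m)$.
\end{thm}

The component of the error across the trajectory is a scalar. We control it with the following lemma.

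\begin{lem}\label{L:scalar}
Let $\eta,w:[a,b]\to\R$ be absolutely continuous, with $\eta(a)=0$, and let $r\ge0$ be integrable. If $\eta(\dot\eta-\dot w)\le r$ almost everywhere, then
$$\int_a^b\eta\dot w\le42\left(\cQ(w)+4\int_a^br\right).$$
\end{lem}

\begin{proof}
Given $\e>0$, set $y=\max\{\eta,\e\}$, $r_\e=r+\e|\dot w|$ and $H=\cQ(w)+4\int_a^br_\e$. The function $q=y\dot w-y\dot y+r_\e$ is nonnegative almost everywhere. Starting from $a$, cut $[a,b]$ each time $y$ has doubled or halved since the previous cut. This produces finitely many intervals $I$. If $y_I$ is the initial value of $y$ on $I$, then $y_I/2\le y\le2y_I$ on $I$. Integrating $0\le q\le2y_Iq/y$, we obtain
\begin{equation}\label{E:level}
0\le\int_Iq\le2y_I\Delta_Iw-2y_I\Delta_Iy+4\int_Ir_\e,
\end{equation}
where $\Delta_I$ is the increment over $I$.

If $y$ doubles on $I$, then $\Delta_Iy=y_I$, and \eqref{E:level} gives $y_I^2\le(\Delta_Iw)^2+4\int_Ir_\e$. So the sum of $y_I^2$ over these intervals is at most $H$. Now $y^2$ gains $3y_I^2$ when $y$ doubles, and loses $\frac34y_I^2$ when $y$ halves. Adding these changes up to the beginning of the last interval, we find that the sum of $y_I^2$ over all the intervals is at most $5H+2\e^2$. Since $-2y_I\Delta_Iy\le y_I^2$, inequality \eqref{E:level} yields
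$$\int_a^by\dot w\le\int_a^bq+\frac{y(b)^2}{2}\le H+4\sum_Iy_I^2\le21H+8\e^2.$$
Let $\e\to0$, apply the same argument to $(-\eta,-w)$, and add the two inequalities.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:upper}]
By Lemma \ref{L:HY}, it suffices to show that $|\cS^\mu_tu_0-u(t)|\le C\mu\sqrt{\log(1/\mu)}$ on $[0,S]$, for small $\mu$.

\smallskip
{\it Step 1: Localization.} Let $t_0\in[0,S]$. Since $|v(t_0)|\ge|v(S)|>0$ and $v$ is right-continuous, there is $t_1>t_0$ with $\langle v(t_1),u(t_1)-u(t_0)\rangle>0$. By \eqref{E:uu},
$$\langle v(t),u(t_1)-u(t)\rangle\ge\langle v(t_1),u(t_1)-u(t)\rangle.$$
As $u$ is continuous and $v$ is bounded, $\langle v(t),u(t_1)-u(t_0)\rangle$ is bounded below by a positive constant for all $t\ge0$ near $t_0$, on either side. By compactness, $[0,S]$ splits into finitely many intervals on each of which \eqref{E:halfplane} holds, after a translation of time and a rotation of the plane. In view of \eqref{E:restart}, we may assume \eqref{E:halfplane}.

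\smallskip
{\it Step 2: Coordinates along a chord.} Fix $\e_0=10^{-5}$. Let $\delta=c/\sqrt{\log(1/\mu)}$ and $\ell=\mu/\delta$. By Theorem \ref{T:geometric}, we can choose the constant $c>0$ so that, for all small $\mu$,
$$\delta\le1/8\qquad\hbox{and}\qquad\cQ(\delta\theta_\ell|_{[0,S]})\le\e_0.$$
Let $g=\ell c_\ell$. Then $\dot g/g=-\psi+i\dot\theta_\ell$, where $\psi=-\frac d{dt}\log|c_\ell|\ge0$ and $\int_0^S\psi\le\log(\rho_0/\rho_*)$. Given a regularized trajectory $y$, write
$$y=u+\zeta g,\qquad\zeta=\xi+i\eta.$$

For $\lambda\in[0,1]$, set $p_\lambda=\dot y-v-\lambda\dot g$ and $q_\lambda=y+\mu\dot y-u-\lambda g$. Inequality \eqref{E:yu}, with $t'=t$ and $t'=t+\ell$, says that $\langle p_0,q_0\rangle\le0$ and $\langle p_1,q_1\rangle\le0$. As in the transportation formula of \cite{BSS}, it follows that
$$\langle p_\lambda,q_\lambda\rangle=(1-\lambda)\langle p_0,q_0\rangle+\lambda\langle p_1,q_1\rangle-\lambda(1-\lambda)\langle\dot g,g\rangle\le\tfrac14\psi|g|^2.$$
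With $z=\zeta-\lambda+\delta$, we have
$$p_\lambda=\big[\dot\zeta+(z-\delta)(-\psi+i\dot\theta_\ell)\big]g,\qquad q_\lambda=zg+\mu p_\lambda+\mu(v+\lambda\dot g-c_\ell).$$
Both $v+\lambda\dot g$ and $c_\ell$ lie in the closed convex hull of $v([t,t+\ell])$, so their distance is at most $\omega_\ell$. Hence $\langle p_\lambda,zg\rangle\le\frac14\psi|g|^2+\frac14\mu\omega_\ell^2$. Dividing by $|g|^2$, we get, for almost every $t$ and all $\lambda\in[0,1]$,
$$(\re z)\,\dot\xi+\eta(\dot\eta-\delta\dot\theta_\ell)\le\Big(\frac14+|z||z-\delta|\Big)\psi+\frac{\mu\,\omega_\ell^2}{4\rho_*^2\ell^2}.$$
If $|\zeta-\frac12|\le\frac14$, both values $\re z=\pm\frac18$ are attained with $\lambda\in[0,1]$, and then $|z|\le\frac38$. At almost all such times, therefore,
\begin{equation}\label{E:key}
\tfrac18|\dot\xi|+\eta(\dot\eta-\delta\dot\theta_\ell)\le r,\qquad\hbox{where}\quad r=\psi+\frac{\omega_\ell^2}{\rho_*^2\ell}.
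\end{equation}

\smallskip
{\it Step 3: Trapping.} The function $r$ does not depend on $y$, and $\int_0^Sr$ is bounded independently of $\mu$, by Theorem \ref{T:geometric}. So $[0,S]$ splits into a bounded number of intervals $[a,b]$ with $\int_a^br\le\e_0$. On each of them, take the regularized trajectory with $\zeta(a)=\frac12$. As long as $|\zeta-\frac12|\le\frac14$ on $[a,t]$, inequality \eqref{E:key} and Lemma \ref{L:scalar}, with $w=\delta\theta_\ell$, give
$$\tfrac18\big|\xi(t)-\tfrac12\big|+\tfrac12\eta(t)^2\le\int_a^tr+\int_a^t\eta\dot w\le211\,\e_0.$$
This forces $|\zeta(t)-\frac12|\le\frac18$. By continuity, that bound holds on all of $[a,b]$. Thus $|y-u|\le|g|\le\rho_0\ell$, and nonexpansiveness gives $|\cS^\mu_{t-a}u(a)-u(t)|\le2\rho_0\ell$ for $t\in[a,b]$. We conclude by \eqref{E:restart}.
\end{proof}

\section{Optimality of the rate}\label{S:lower}

\begin{thm}\label{T:lower}
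Let $(\e_m)$ be a sequence of positive numbers tending to $0$. There exist a maximal monotone operator $A$ on $\R^2$ without zeros, a point $u_0\in D(A)$ and integers $m_j\to\infty$ such that, with $B=0$,
$$\lim_{j\to\infty}\frac{m_j}{\e_{m_j}\sqrt{\log m_j}}\,|u_{m_j}(t)-u(t)|=+\infty\qquad\hbox{for every }t>0.$$
\end{thm}

Taking $\e_m=1/\sqrt{\log(m+1)}$ shows that the method need not be of order one.

We build the trajectory first, and the operator afterwards. Let $\theta$ be a continuous function with values in $[0,1]$, and let $P$ be nondecreasing. Consider the curve $\gamma(s)=\int_0^se^{i\theta}$, traversed with speed $\rho(s)=e^{-P(s)}$. Its velocity at the point $\gamma(s)$ is $V(s)=\rho(s)\gamma'(s)$. For $a<b$, define
\begin{align}
\Phi_\theta(a,b)&=\frac1{b-a}\int_a^b\big[\cos(\theta(b)-\theta(s))-\cos(\theta(a)-\theta(s))\big]\,ds\nonumber\\
&=2\sin\frac{\theta(b)-\theta(a)}2\cdot\frac1{b-a}\int_a^b\sin\Big(\theta(s)-\frac{\theta(a)+\theta(b)}2\Big)ds.\label{E:Phi}
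\end{align}
Since $\cos1>\frac12$ and $\rho(a)-\rho(b)\ge\rho(b)(P(b)-P(a))$, we have
\begin{equation}\label{E:cost}
\langle V(b)-V(a),\gamma(b)-\gamma(a)\rangle\le(b-a)\rho(b)\Big[\Phi_\theta(a,b)-\tfrac12\big(P(b)-P(a)\big)\Big].
\end{equation}
So \eqref{E:uu} holds if the loss of speed dominates $\Phi_\theta$. The quantity $\Phi_\theta(a,b)$ vanishes if $\theta$ is affine on $[a,b]$, and is unchanged if $\theta$ is replaced by $\pm\theta$ plus a constant. Moreover,
\begin{equation}\label{E:Phi_bounds}
|\Phi_\theta(a,b)|\le\big(\osc_{[a,b]}\theta\big)^2,\qquad|\Phi_\theta-\Phi_{\tilde\theta}|\le4\|\theta-\tilde\theta\|_\infty.
\end{equation}

\subsection*{A self-affine profile}

We define continuous functions $\Theta_n,p_n:\R\to[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The recursion resembles that of Kiesswetter's function \cite{Kie}, except that some pieces are frozen at each step.

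The only {\it cell} of generation $0$ is $[0,1]$, on which $\Theta_0(s)=p_0(s)=s$. On a cell of generation $n-1$, the function $\Theta_{n-1}$ is affine with increment $\pm2^{-(n-1)}$. Cut the cell into six equal parts, and let $\Theta_n$ and $p_n$ be affine on each part, with successive increments
$$\pm2^{-n}(1,1,-1,-1,1,1)\qquad\hbox{and}\qquad4^{-n}(1,1,0,1,0,1),$$
respectively. The third and fifth parts are {\it ramps} of generation $n$, and the other four are cells of generation $n$. Outside the cells of generation $n-1$, nothing is changed.

There are $2\cdot4^{k-1}$ ramps of generation $k$. Each has length $6^{-k}$, and $\Theta_n$ has slope $\pm3^k$ on it for $n\ge k$. On every cell of generation at most $n$, the function $\Theta_n$ stays between its values at the endpoints. Consequently, on each of the two cells adjacent to an increasing ramp, $\Theta_n$ attains its minimum at the point of contact with the ramp. For a decreasing ramp, it attains its maximum there.

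\begin{lem}\label{L:profile}
For $0<\alpha\le1$ and $a<b$, we have $\Phi_{\alpha\Theta_n}(a,b)\le36\alpha^2\big(p_n(b)-p_n(a)\big)$.
\end{lem}

\begin{proof}
Call $J$ an {\it end interval} of a cell if it lies in the cell and shares an endpoint with it. If the cell has generation $k\le n$, and $q_J$ is the increment of $p_n$ on $J$, then
\begin{equation}\label{E:end}
\osc_J\Theta_n\le2\sqrt{q_J}\qquad\hbox{and}\qquad|J|\le4(2/3)^kq_J.
\end{equation}
Indeed, let $k'\in[k,n]$ be the largest generation of a cell that contains $J$ and has that endpoint. If $k'=n$, both functions are affine on $J$, and \eqref{E:end} is immediate. If $k'<n$, then $J$ contains a cell of generation $k'+1$. So $q_J\ge4^{-k'-1}$, while $\osc_J\Theta_n\le2^{-k'}$ and $|J|\le6^{-k'}$.

Set $q=p_n(b)-p_n(a)$. By \eqref{E:Phi_bounds}, the lemma holds whenever $\osc_{[a,b]}\Theta_n\le6\sqrt q$. By \eqref{E:end}, this covers the case $[a,b]\not\subset[0,1]$. The lemma also holds if $\Theta_n$ is affine on $[a,b]$. We may therefore assume that the smallest cell containing $[a,b]$ has generation $k-1<n$. If $[a,b]$ contains a cell of generation $k$, the oscillation is at most $2^{1-k}\le2\sqrt q$. If $[a,b]$ lies in the first two of the six parts, it is a union of two end intervals, and the oscillation is at most $4\sqrt q$.

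In the remaining case, $[a,b]$ meets a ramp of generation $k$ in an interval $[a',b']$ of positive length. Each of $[a,a']$ and $[b',b]$ is a point or an end interval of an adjacent cell. By symmetry, suppose that the ramp is increasing. Put
$$\Delta=\Theta_n(b')-\Theta_n(a')=3^k(b'-a')\le2^{-k}.$$
If $\Delta\le2\sqrt q$, the oscillation is at most $6\sqrt q$. Otherwise, $\Theta_n$ oscillates by less than $\Delta$ on each of the two outer intervals. Since $\Theta_n(a)\ge\Theta_n(a')$ and $\Theta_n(b)\ge\Theta_n(b')$, we get
$$0<\Theta_n(b)-\Theta_n(a)<2\Delta\qquad\hbox{and}\qquad\frac{\Theta_n(a)+\Theta_n(b)}2\ge\bar\Theta:=\frac{\Theta_n(a')+\Theta_n(b')}2.$$
The sine is increasing on $[-1,1]$, so the integral in \eqref{E:Phi} is at most $\int_a^b\sin(\alpha(\Theta_n-\bar\Theta))$. Here $[a',b']$ contributes zero. The outer intervals have total length $d\le4(2/3)^kq$, and the integrand is at most $\frac32\alpha\Delta$ on them. Hence
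$$\Phi_{\alpha\Theta_n}(a,b)\le2\alpha\Delta\cdot\frac{3\alpha\Delta\,d}{2(b'-a')}=3\alpha^2\,3^k\Delta\,d\le12\alpha^2q.\qedhere$$
\end{proof}

Fix a smooth even probability density supported in $[-1,1]$. For a function with index $n$, a tilde denotes convolution with this density, rescaled to $[-100^{-n},100^{-n}]$. If $n\ge1/\alpha\ge8$, then
\begin{equation}\label{E:mollified}
\Phi_{\alpha\tilde\Theta_n}(a,b)\le\alpha^2\big[36\big(\tilde p_n(b)-\tilde p_n(a)\big)+b-a\big].
\end{equation}
To see this, note that $\Theta_n$ and $p_n$ are $3^n$-Lipschitz. For $b-a\le9^{-n}$, the first bound in \eqref{E:Phi_bounds} suffices. For $b-a>9^{-n}$, use Lemma \ref{L:profile} and the second bound. The error due to smoothing is at most $76\alpha\,3^n100^{-n}\le\alpha^29^{-n}$.

\subsection*{Construction of the operator}

\begin{proof}[Proof of Theorem \ref{T:lower}]
We use lengths $\ell_j$ with $\ell_1=1/8$ and $0<\ell_{j+1}\le\ell_j/8$, and increasing integers $n_j\ge1/\ell_j$. They are chosen in Step 5. The positive constants $c,C,C_1,C_2,C_3$ below do not depend on $j$ or on these choices. Set $I_j=[2\ell_j,5\ell_j]$ and $\hat I_j=[\ell_j,6\ell_j]$. The intervals $\hat I_j$ are pairwise disjoint.

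\smallskip
{\it Step 1: The curve.} Let $\Xi_n=\sum_R|R|^{-1}\mathbf 1_R$, where the sum is over the ramps of generation at most $n$. Define
$$\theta_j(s)=\ell_j\tilde\Theta_{n_j}\Big(\frac s{\ell_j}-3\Big),\qquad q_j(s)=\ell_j^2\,\tilde p_{n_j}\Big(\frac s{\ell_j}-3\Big),\qquad\chi_j(s)=\frac1{\ell_j}\tilde\Xi_{n_j}\Big(\frac s{\ell_j}-3\Big).$$
The functions $\theta_j'$, $q_j'$ and $\chi_j$ are supported in $I_j$. Let $F_j$ solve
$$F_j'=\theta_j'-\chi_jF_j,\qquad F_j(0)=0,$$
and put $D_j=\int\chi_jF_j^2$. The function $G=\theta_j-F_j$ satisfies $G'=\chi_j(\theta_j-G)$, so it stays in $[0,\ell_j]$. Hence $|F_j|\le\ell_j$.

On the middle half of a rescaled ramp $R$ of generation $k\le n_j$, we have $\chi_j=1/|R|$ and $\theta_j'=\pm\ell_j2^{-k}/|R|$. There, $F_j$ is $\pm\ell_j2^{-k}$ plus a multiple of $e^{-s/|R|}$. The contribution of $R$ to $D_j$ is thus at least
$$\ell_j^24^{-k}\min_{a\in\R}\int_0^{1/2}(1+ae^{-x})^2dx,$$
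and the minimum is positive. Summing over the ramps gives
\begin{equation}\label{E:D}
D_j\ge c\,\ell_j^2n_j.
\end{equation}

Now set $\lambda_j=\ell_j/\sqrt{D_j}$ and $\beta_j=\lambda_j\chi_jF_j$. For $s\ge0$, let
$$\theta(s)=\sum_j\theta_j(s),\qquad P(s)=\min\{s,2\}+\sum_j\Big(72\,q_j(s)+\lambda_j^2\int_0^s\chi_jF_j^2\Big),$$
and define $\gamma$, $\rho$ and $V$ as above. The $j$-th term in $P$ is at most $73\ell_j^2$. So $0\le\theta\le1$ and $0\le P\le4$.

Let $0\le a<b$. If $[a,b]$ meets no $I_j$, then $\Phi_\theta(a,b)=0$. Otherwise $a\le1$, and we let $j$ be the least index for which $[a,b]$ meets $I_j$. If $[a,b]\subset\hat I_j$, then \eqref{E:mollified} gives
$$\Phi_\theta(a,b)\le36\big(q_j(b)-q_j(a)\big)+\ell_j(b-a).$$
If not, then $b-a\ge\ell_j$ and $\osc_{[a,b]}\theta\le\frac87\ell_j$, so $\Phi_\theta(a,b)\le2\ell_j^2\le\frac14\min\{b-a,1\}$. Thus the left-hand side of \eqref{E:cost} is never positive, and
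\begin{equation}\label{E:strong}
\langle V(b)-V(a),\gamma(b)-\gamma(a)\rangle\le-c\,(b-a)\min\{b-a,1\}\qquad\hbox{if }a\le1.
\end{equation}

\smallskip
{\it Step 2: A vector field near the $j$-th arc.} On $\hat I_j$, the terms with other indices contribute only bounded constants to $\theta$ and $P$. Recall that $1/\ell_j\le n_j$, and that $\lambda_j\le C$ by \eqref{E:D}. Therefore, $\theta$, $P$, $\chi_j$, $F_j$, $\beta_j$ and their derivatives up to order four are bounded on $\hat I_j$ by $e^{Cn_j}$.

Since $|\langle\gamma(s')-\gamma(s),\gamma'(s)\rangle|\ge|s'-s|/2$, the map $(s,\nu)\mapsto\gamma(s)+i\nu\gamma'(s)$ is injective, with Jacobian at least $1/2$, for $s\in\hat I_j$ and $|\nu|\max_{\hat I_j}|\theta'|<1/2$. In these coordinates, define
$$V_j\big(\gamma+i\nu\gamma'\big)=\rho\gamma'\Big[1+\nu\big(\beta_j-\theta'-i(\chi_j+P')\big)\Big].$$
This field equals $V(s)$ at $\gamma(s)$. At that point, the quadratic form of its derivative, evaluated at the vector $(\sigma+i\nu)\gamma'$, is
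$$-\rho\big[P'\sigma^2-\beta_j\sigma\nu+(\chi_j+P')\nu^2\big]\le-e^{-4}(\sigma^2+\nu^2).$$
Here we used $P'\ge1+\lambda_j^2\chi_jF_j^2$ and $2|\beta_j\sigma\nu|\le\lambda_j^2\chi_jF_j^2\sigma^2+\chi_j\nu^2$.

The first two derivatives of $V_j$ are bounded by $e^{Cn_j}$. So, with $r_j=e^{-C_1n_j}$ and $C_1$ large, we have $8r_j<\ell_j$, and $-V_j$ is defined and monotone on every disc of radius $2r_j$ centered on $\gamma(I_j)$. Next, take $C_2$ so large that each point $z$ of the tube
$$U_j=\{\gamma(s)+i\nu\gamma'(s):\ s\in I_j,\ |\nu|\le e^{-C_2n_j}\}$$
satisfies $|z-\gamma(s)|+|V_j(z)-V(s)|\le r_j^3$.

\smallskip
{\it Step 3: The operator.} We claim that the set
$$\{(\gamma(s),-V(s)):s\ge0\}\ \cup\ \bigcup_j\{(z,-V_j(z)):z\in U_j\}$$
is monotone. Pairs of elements on the curve were treated in Step 1. For any other pair, let $j$ be the least index of a tube involved. Let $s\in I_j$ and $s'$ be the parameters of the two elements, and put $d=|s-s'|$.

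If $d<r_j$, then $s'\in\hat I_j$. Both elements belong to the graph of $-V_j$ over the disc of radius $2r_j$ centered at $\gamma(s)$, and Step 2 applies. If $d\ge r_j$, replace the two elements by the corresponding elements of the curve. This changes the monotonicity product by at most $2r_j^3(d+3)$. By \eqref{E:strong}, the new product is at least $c\,r_j^2(d+3)/4$. The claim follows, provided $C_1$ was chosen large enough.

Let $A$ be a maximal monotone extension of this set, and let $u_0=0$. The solution is $u(t)=\gamma(s(t))$, where $\dot s=\rho(s)$ and $s(0)=0$. It satisfies $|v|\le1$ and $\re v\ge e^{-4}/2$. In particular, it is unbounded, so $A$ has no zeros.

\smallskip
{\it Step 4: A shift in time.} Let $t_j^-$ and $t_j^+$ be the times at which $s(t)$ enters and leaves $I_j$. Suppose $0<\mu\le\mu_j:=e^{-C_3n_j}$, with $C_3\ge C_2$ large. For $s\in I_j$, set
$$f=\rho F_j,\qquad Z=\gamma+i\mu f\gamma',\qquad W=V_j(Z),\qquad Y=Z-\mu W.$$
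Then $Z\in U_j$ and $-W\in AZ$, which means that $M_\mu Y=-W$. Also, $|Y-\gamma|\le3\mu$. Using $f'=\rho\theta'-(\chi_j+P')f$, we compute
$$Y'=\gamma'\Big[1+\mu\big(\rho P'-f\theta'-i(\chi_j+P')f\big)\Big]+O(\mu^2e^{Cn_j}).$$
The product $\tau'W$ has the same expansion if we define
$$\tau'=\frac1\rho+\mu\,(P'-\beta_jF_j),\qquad\tau(2\ell_j)=0.$$
For $C_3$ large, we thus have $\tau'>0$ and $|Y'+\tau'M_\mu Y|\le\mu$ on $I_j$. As $M_\mu$ is monotone, the distance from $Y(s)$ to $\cS^\mu_{\tau(s)}u(t_j^-)$ grows with $s$ at rate at most $\mu$. At the end of $I_j$, this gives
\begin{equation}\label{E:shift}
\big|\cS^\mu_{t_j^+-t_j^--\mu\Gamma_j}u(t_j^-)-u(t_j^+)\big|\le7\mu,\qquad\hbox{where}\quad\Gamma_j=\int_{I_j}(\beta_jF_j-P').
\end{equation}
By \eqref{E:D},
$$\Gamma_j\ge\ell_j\sqrt{D_j}-4\ge c\,\ell_j^2\sqrt{n_j}-4,$$
and we take $n_j$ large enough for this to be positive.

It remains to control the rest of the trajectory. Assume also that $\ell_{j+1}\le\mu$. The solution reaches $\gamma(5\ell_{j+1})$ in time at most $C\mu$, so the error of the regularized trajectory at that time is at most $C\mu$. From then until $t_j^-$, the solution moves along a straight line, and Lemma \ref{L:smooth} adds at most $4\mu$. On $[t_j^+,\infty)$, the velocity is absolutely continuous, with variation at most
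$$K_j=1+\sum_{k<j}\int|\theta_k'|.$$
Combining \eqref{E:shift}, Lemma \ref{L:smooth} and nonexpansiveness, we obtain
$$|\cS^\mu_tu_0-u(t+\mu\Gamma_j)|\le CK_j\mu\qquad\hbox{for all }t\ge t_j^+.$$
On the other hand, $|u(t+\mu\Gamma_j)-u(t)|\ge e^{-4}\mu\Gamma_j/2$. Lemma \ref{L:HY}, with $L=0$ and $h=2\mu=t/m$, now gives
\begin{equation}\label{E:final}
|u_m(t)-u(t)|\ge\frac tm\big(c\,\ell_j^2\sqrt{n_j}-CK_j\big)\qquad\hbox{if }t\ge t_j^+\hbox{ and }\ell_{j+1}\le\frac t{2m}\le\mu_j.
\end{equation}

\smallskip
{\it Step 5: Choice of the parameters.} Suppose that $\ell_1,n_1,\dots,n_{j-1},\ell_j$ have been chosen. They determine $K_j$. Put $m_j=\lceil j/\mu_j\rceil$, so that $\log m_j\le Cn_j$. Since $\e_{m_j}\to0$ as $n_j\to\infty$, we can take $n_j$ so large that
$$c\,\ell_j^2\sqrt{n_j}-CK_j\ge j^2\e_{m_j}\sqrt{\log m_j},$$
with the constants of \eqref{E:final}. Then set $\ell_{j+1}=\min\{\ell_j/8,\,1/(2jm_j)\}$.

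Given $t>0$, we have $t\ge t_j^+$ and $1/j\le t\le j$ for all large $j$. Inequality \eqref{E:final} then applies with $m=m_j$, and gives $|u_{m_j}(t)-u(t)|\ge j\,\e_{m_j}\sqrt{\log m_j}/m_j$.
\end{proof}

\subsection*{The hypotheses of the upper bound}

If either hypothesis of Theorem \ref{T:upper} is removed, there is room for localized copies of the fast rotations mentioned in the introduction.

\begin{prop}\label{P:hypotheses}
Let $B=0$ and $S=1$, and let $(\e_m)$ be positive and tend to $0$. In each of the following situations, there exist a continuous monotone map $A:X\to X$ and a point $u_0$ such that $\cE(1/m)\ge\e_m/\sqrt m$ for infinitely many $m$:
\begin{itemize}
\item[i)] $X=\R^3$, and the solution never reaches an equilibrium;
\item[ii)] $X=\R^2$, and the solution reaches an equilibrium before time $1$.
\end{itemize}
\end{prop}

\begin{proof}
Take smooth functions $\varphi_1,\varphi_2:[0,\infty)\to[0,1]$ as follows. The first equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. The second is nondecreasing, equals $0$ on $[0,1]$ and $1$ on $[4,\infty)$, and has positive derivative on $[2,3]$. Set
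$$G(z)=i\varphi_1(|z|)z+K\varphi_2(|z|)\frac z{|z|},\qquad G(0)=0.$$
The derivative of the first term is skew-symmetric outside the annulus $2\le|z|\le3$. That of the second term is positive semidefinite everywhere, and positive definite on the annulus. So we can fix $K\ge8$ such that $G$ is monotone. It is bounded, and $G(z)=iz$ for $|z|\le1$.

In both cases, we specify numbers $a_j,d_j>0$, then choose a large integer $m_j$ and put
$$h=\frac1{m_j},\qquad r_j=\frac{a_j\sqrt{hd_j}}{10},\qquad\Omega=\frac{a_j}{r_j},\qquad N=\Big\lceil\frac{d_j}{2h}\Big\rceil.$$
For $m_j$ large, we have $h\le d_j/100$, $r_j\le r_{j-1}/100$ (if $j\ge2$) and $r_j\ge12\,\e_{m_j}/\sqrt{m_j}$. Moreover, $(1+h^2\Omega^2)^{-N/2}\le e^{-12}$. If $(k+N)h\le1$, then $|T_h^Nu(kh)-u((k+N)h)|\le2\cE(h)$. So it suffices to find such a $k$ for which the left-hand side is at least $r_j/6$.

\smallskip
i) Let $d_j=4^{-j}/100$ and $a_j=d_j/\|G\|_\infty$. Let $\sigma_j$ be the trapezoidal function supported in $[d_j,4d_j]$ and equal to $1$ on $[2d_j,3d_j]$. On $\R\times\C$, define
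$$A(x,z)=\Big(x-1,\ z+\sum_ja_j\sigma_j(x)\,G\Big(\frac z{r_j}-\frac12\Big)\Big),\qquad u_0=(0,0).$$
The sum is continuous, monotone in $z$ and $1$-Lipschitz in $x$. Hence $A$ is monotone. The first coordinate of the solution is $x(t)=1-e^{-t}$, so no equilibrium is reached.

The stage during which $x\in[d_j,4d_j]$ lasts at most $1/100$. During it, $\frac d{dt}|z-r_j/2|\le r_j/2$, so $|z|$ increases by at most $2r_j$. Thus $|z|\le2\sum_{l>j}r_l\le r_j/10$ when stage $j$ begins. While $|z-r_j/2|\le r_j$, the $j$-th term is a rotation about $r_j/2$, and $|z-r_j/2|$ changes at rate at most $|z|\le3r_j/2$. It follows that $r_j/3\le|z-r_j/2|\le2r_j/3$ throughout stage $j$.

Let $k$ be the first index with $x(kh)\ge2d_j$, and perform $N$ iterations from $u(kh)$. The first coordinates of the iterates, and that of the solution, remain in $[2d_j,3d_j]$. Write the second coordinates as $r_j/2+\zeta_n$. The recursion
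$$\zeta_{n-1}=(1+h+ih\Omega)\zeta_n+hr_j/2$$
stays in the disc $|\zeta|\le r_j$, so it describes the iterates, by uniqueness of the resolvent. Hence $|\zeta_N|\le(e^{-12}+d_j)r_j\le r_j/6$, as required.

\smallskip
ii) Let $d_j=2^{-j-2}/K$, $a_1=1$ and $a_{j+1}=2^jr_j$, taking $m_j$ so large that $a_{j+1}\le a_j/2$. Define
$$Az=\sum_ja_jG(z/r_j),\qquad u_0=4r_1.$$
While $|u|\ge4r_{j+1}$, it decreases at rate at least $Ka_{j+1}$. So the solution reaches $0$ by time $\sum_j2^{2-j}/K\le1/2$. While $|u|\le r_j$, the rate is at most $2Ka_{j+1}$, so $|u|$ needs time at least $d_j$ to go from $r_j$ to $r_j/2$.

For $|z|\le r_j$, we have $|Az|\ge\Omega|z|$ and $\langle Az,z\rangle\ge0$. Hence $|T_hz|\le(1+h^2\Omega^2)^{-1/2}|z|$ on that disc. If $k$ is the first index with $|u(kh)|\le r_j$, then $|T_h^Nu(kh)|\le e^{-12}r_j$, whereas $|u((k+N)h)|\ge r_j/2$.
\end{proof}

\section{Proof of the geometric estimate}\label{S:proof}

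We now prove Theorem \ref{T:geometric}. Let $s_0=(S'-S)/10$ and $0<s\le s_0$. All the averages $c_s(t)$ used below lie in the compact convex set $\{z:\re z\ge\rho_*,\ |z|\le\rho_0\}$. On this set, the argument is Lipschitz-continuous and takes values in a compact subinterval of $(-\pi/2,\pi/2)$. Constants may depend on $\rho_0$, $\rho_*$, $S$ and $S'$, and $\|\cdot\|_2$ is the norm of $L^2(0,S)$. We repeatedly use the elementary inequality
\begin{equation}\label{E:fubini}
\int_0^S\Var(f;[t,t+s])\,dt\le s\Var(f;[0,S+s]).
\end{equation}

Let $\phi_s(t)=\theta_s(t+s)-\theta_s(t)$ be the signed angle between two consecutive chords.

\begin{lem}\label{L:angle}
For $0<s\le s_0$, we have $\|\phi_s\|_2\le C\sqrt s$.
\end{lem}

\begin{proof}
Write $a=|c_s(t)|$ and $b=|c_s(t+s)|$, so that $a\ge b$. Since $2c_{2s}(t)=c_s(t)+c_s(t+s)$,
$$2ab\cos\phi_s(t)=4|c_{2s}(t)|^2-a^2-b^2.$$
The three moduli are monotone in $t$, with values in $[\rho_*,\rho_0]$. So the variation of $\cos\phi_s$ on $[0,S+2s]$ is bounded uniformly in $s$. The same holds for $\phi_s^2$, because $|\phi_s|$ stays away from $\pi$ and $\arccos^2$ is Lipschitz-continuous on compact subsets of $(-1,1]$.

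Now $\phi_s$ is continuous and real-valued, so it cannot change sign without vanishing. This is the point where the dimension matters. It gives
\begin{equation}\label{E:sign}
|\phi_s(t')-\phi_s(t)|^2\le2\Var(\phi_s^2;[t,t']).
\end{equation}
Next, we have
$$\theta_{2s}(t)=\frac{\theta_s(t)+\theta_s(t+s)}2+\arctan\Big(\frac{b-a}{a+b}\tan\frac{\phi_s(t)}2\Big).$$
Using this at $t$ and at $t+2s$, we get
$$\Big|\phi_{2s}(t)-\tfrac12\big(\phi_s(t)+2\phi_s(t+s)+\phi_s(t+2s)\big)\Big|\le C\big(|c_s(t)|-|c_s(t+3s)|\big).$$
The right-hand side is bounded, and its integral is at most $Cs$. Together with \eqref{E:sign} and \eqref{E:fubini}, this shows that $\|\phi_{2s}-2\phi_s\|_2\le C\sqrt s$. Therefore $N(s)=\|\phi_s\|_2/\sqrt s$ satisfies $N(s)\le2^{-1/2}N(2s)+C$. Since $N$ is bounded on $[s_0/2,s_0]$, it is bounded on $(0,s_0]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:geometric}]
With $a$ and $b$ as above, the parallelogram identity gives
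$$|c_s(t)|^2-|c_{2s}(t)|^2=\tfrac12(a^2-b^2)+\tfrac14|c_s(t+s)-c_s(t)|^2\le C\big(a-b+\phi_s(t)^2\big).$$
By Lemma \ref{L:angle} and \eqref{E:fubini}, the integral of this over $[0,S]$ is at most $Cs$. Add these bounds for the scales $s/2,s/4,\dots$. As $c_s\to v$ pointwise and boundedly when $s\to0$, we obtain
\begin{equation}\label{E:defect}
\int_0^S\big(|v|^2-|c_s|^2\big)\le Cs.
\end{equation}

We turn this into a bound on oscillations. Let $3s\le s_0$ and $t\in[0,S]$. Put $\bar c=c_{3s}(t)$ and $\delta^2=|v(t)|^2-|\bar c|^2$. Since $|v|$ is nonincreasing, the mean of $|v-\bar c|^2$ over $[t,t+3s]$ is at most $\delta^2$. Choose $t_2\in[t+2s,t+3s]$ with $|v(t_2)-\bar c|^2\le3\delta^2$. Given $t_1\in[t,t+s]$, let $d$ be the mean of $v$ over $[t_1,t_2]$. This interval has length at least $s$, so $|d-\bar c|^2\le3\delta^2$. By \eqref{E:uu}, $\langle v(t_1),d\rangle\ge\langle v(t_2),d\rangle$. Hence
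$$|v(t_1)-d|^2\le|v(t_2)-d|^2+|v(t_1)|^2-|v(t_2)|^2\le12\delta^2+|v(t)|^2-|v(t+3s)|^2.$$
It follows that $\omega_s(t)^2\le C\big(\delta^2+|v(t)|^2-|v(t+3s)|^2\big)$. By \eqref{E:defect} and \eqref{E:fubini}, we conclude that $\int_0^S\omega_s^2\le Cs$, which is the first assertion.

For the second, take nonoverlapping intervals $[a_k,b_k]\subset[0,S]$, and sort them by length. Since $|\dot\theta_\ell|\le C\omega_\ell/\ell$, those of length at most $\ell$ contribute at most $\ell\|\dot\theta_\ell\|_2^2\le C$ to the sum $\sum_k|\theta_\ell(b_k)-\theta_\ell(a_k)|^2$.

Now consider those with length in $(s,2s]$, where $s=2^n\ell$ and $n\ge0$. If $12s>s_0$, their number is bounded, and so is their contribution. Suppose $12s\le s_0$. At most one of them has $a_k<s$. For the others,
$$|\theta_\ell(b_k)-\theta_\ell(a_k)|\le C\diam v([a_k,b_k+\ell])\le C\omega_{4s}(t)\qquad\hbox{for all }t\in[a_k-s,a_k].$$
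The intervals $[a_k-s,a_k]$ are disjoint, so this class contributes at most $C+Cs^{-1}\int_0^S\omega_{4s}^2\le C$. There are $O(\log(1/\ell))$ classes, and the proof is complete.
\end{proof}

\end{document}
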